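# Calibration Reduces Learning to Planning in Weakly-Coupled MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show how to run any policy designed for an approximate model of a weakly coupled Markov decision process (WCMDP) on the unknown true system. Using samples from a generative model, we edit a small fraction of the observed transitions so that, over a finite horizon, the trajectory shown to the policy has *exactly* the law of the approximate model. This turns every planner into a learner, with polynomial overhead and without a Lyapunov function. For horizon $T$ and $N$ arbitrary arms with $S$ states and $A$ actions, $O(T^2(S+\log A)/\varepsilon^2)$ samples per arm and state–action pair add at most $\varepsilon$ to the planner's expected optimality gap, for every $N$. For average reward with uniformly mixing arms, $O(\varepsilon^{-2}+\varepsilon^{-1}\log N)$ samples suffice in expectation, with single-arm parameters held fixed. The previous bound grew as $N^2\varepsilon^{-2}$ and covered one planner. For arms that are only uniformly communicating and aperiodic, the same holds up to logarithmic factors and an additional $\widetilde O(1/N)$ loss. The learned policies keep a finite amount of extra memory.

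## 1 Introduction

A WCMDP consists of $N$ small MDPs, called arms, that move independently but draw on shared budgets. When the arms are known, there are many ways to plan: index policies [9], the ID policy [3], two-set policies [6], model predictive control [7], Gaussian approximations [8], and deep networks trained in a simulator [10]. When they are unknown, it is natural to fit a model and hand it to one of these planners.

Wu, Zurek, Chen, Wang and Xie [1] gave the first finite-sample analysis of this plug-in approach for heterogeneous average-reward WCMDPs. For uniformly mixing arms and $n$ samples per arm and state–action pair, they bound the gap of the plug-in ID policy by
$$O\Big(N\sqrt{(S+\log(SAN/\eta))/n}\Big)+O(1/\sqrt N)$$
with probability $1-\eta$. The extended version [2] has the same bound, and also treats a two-set policy for homogeneous restless bandits. Their method transfers a drift inequality from one model to the other, so each planner needs its own Lyapunov function.

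This leaves a basic question: *can every planner be turned into a learner, at roughly the per-arm sample cost of estimating a single arm?* For the plug-in approach the answer is no. A policy observes $N$ transitions per step, so it can detect per-arm errors of size $1/\sqrt n$ once $N\gg n$. Its performance in the model says nothing about what it does then (Proposition 1).

**Our Contribution** We answer the question positively by changing what the policy observes.

* **An exact simulation lemma (Theorem 1).** The policy controls a virtual system driven by edited real transitions. For *every* true model, the virtual trajectory has exactly the law that the policy was designed for. Each real arm disagrees with its virtual copy at a rate set by that arm's own estimation error.
* **Transfer at all horizons (Theorem 2).** With restarts, any policy keeps its model reward at every horizon, up to a small loss. We prove this under the mixing assumption of [1], and also for communicating aperiodic arms, which may have multichain policies.
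* **Learning reduces to planning (Theorem 3).** Under the assumption of [1], the expected gap is the planner's gap plus $O(1/\sqrt n+(\log N)/n)$. There is no $1/\sqrt N$ term unless the planner has one.

The construction combines virtual arms, as in [4], with the exchangeability argument behind online conformal prediction [5]. Appendix A discusses these and other related works.

## 2 Problem setup

Each arm $i\in[N]$ has state space $\mathcal S$ and action space $\mathcal A$, of sizes $S$ and $A$. Its kernel is $p_i$, its rewards are $r_i(s,a)\in[0,1]$, and its costs are $c_{k,i}(s,a)\in[0,c_{\max}]$ for $k\in[K]$. Arms move independently given their actions. A joint action is feasible if $\sum_i c_{k,i}(s_i,a_i)\le\alpha_kN$ for all $k$. Action $0$ has zero cost in every state, and $\alpha=\min_k\alpha_k>0$.

A *model* is a tuple of kernels $q=(q_i)$. The true model is $p$. Rewards and costs are known and common to all models. For a *triple* $e=(i,s,a)$, write $q_e=q_i(\cdot\mid s,a)$. The errors of $q$ are measured in total variation:
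$$\delta_i=\max_{s,a}\mathrm{TV}(p_{i,s,a},q_{i,s,a}),\qquad \delta=\frac1N\sum_i\delta_i .$$

### 2.1 Policies and performance criteria

A policy may be randomized and history-dependent, and always chooses feasible actions. Fix an initial state $\boldsymbol s_0$ and set
$$\rho_T^\pi(q)=\frac1{NT}\,\mathbb E_q^\pi\sum_{t<T}\sum_i r_i(S_{i,t},A_{i,t}),\qquad \rho_T^\star(q)=\max_\pi\rho_T^\pi(q).$$
A policy has *finite memory* if it is stationary on a finite augmented state space, the class also used in [2]. For such a policy, $\rho_\infty^\pi=\lim_T\rho_T^\pi$ exists. Likewise $\rho^\star_\infty=\lim_T\rho_T^\star$ exists and is the optimal average reward [15, Chapter 9]. Statements about $T=\infty$ always refer to finite-memory policies.

### 2.2 Learning under a generative model

The learner draws $3n$ independent samples from each $p_e$. The first $n$ give the empirical model $\widehat p$. The next $n$ form the *pool* of $e$, and the last $n$ form its *reserve*. Pools and reserves together are the *calibration data*.

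A *planner* maps a model $q$ to a policy $\pi$. The pair $(q,\pi)$ is always independent of the calibration data. The planner's gap is measured in the model it was given:
$$\varepsilon_{\rm plan}(T)=\mathbb E\big[\rho_T^\star(q)-\rho_T^\pi(q)\big].$$

## 3 Main results

The finite-horizon results need no assumption on the arms. For unbounded horizons we use either of the following. The first is the assumption of [1].

**Assumption 1 (Uniform mixing).** *There is an integer $\tau\ge1$ such that, for every arm and every stationary, possibly randomized, single-armed policy, the induced chain $P$ has a unique stationary law $\mu$ and $\max_s\|P^\tau(s,\cdot)-\mu\|_1\le1/4$.*

**Assumption 2 (Communicating and aperiodic arms).** *There are $m\ge1$ and $\theta>0$ such that, on every arm, $m$ steps of uniformly random actions lead from any state to any state with probability at least $\theta$.*

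Consider two copies of one arm, both with the true kernel and with arbitrary initial states. The first, $Y$, is controlled arbitrarily: it is adapted to some filtration, and given the past it moves according to $p_i$ under its current action. The second, $Z$, always plays $0$ and is independent of that filtration. The *catch-up time* is
$$L=\sup\ \mathbb E\min\{t\ge0:Y_t=Z_t\}\in[0,\infty],$$
where the supremum is over arms, initial states and controls.

**Lemma 1.** *Under Assumption 1, $L\le16S\tau^2(5+\log_4(S\tau))$.*

For distributions $u,v$ on $\mathcal S$, let $\Gamma_{u,v}$ be the maximal coupling kernel. It keeps its input $x$ with probability $\min\{1,v(x)/u(x)\}$, and otherwise draws from the normalization of $(v-u)_+$. If $x\sim u$, the output has law $v$ and differs from $x$ with probability $\mathrm{TV}(u,v)$.

**Algorithm 1 (Calibrated execution of $\pi$).** Maintain a virtual state $\tilde{\boldsymbol S}_t$. For $t=0,\dots,n-1$:

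1. Give the virtual history to $\pi$ and obtain $\tilde{\boldsymbol A}_t$.
2. Call arm $i$ *matched* if $S_{i,t}=\tilde S_{i,t}$. Matched arms *follow*: they play $\tilde A_{i,t}$. The other arms play $0$. Observe $\boldsymbol S_{t+1}$.
3. For each $i$, let $e=(i,\tilde S_{i,t},\tilde A_{i,t})$. If arm $i$ followed, set $X_{i,t}=S_{i,t+1}$. Otherwise let $X_{i,t}$ be the next unused reserve sample of $e$.
4. Add $X_{i,t}$ to the pool of $e$. With $u$ the empirical law of the *enlarged* pool, draw $\tilde S_{i,t+1}\sim\Gamma_{u,q_e}(X_{i,t},\cdot)$.

**Theorem 1 (Exact simulation).** *Let $p,q$ be any models, $\pi$ any policy, and $T\le n$. Run Algorithm 1 from $\boldsymbol S_0=\tilde{\boldsymbol S}_0=\boldsymbol s_0$. With probabilities taken over the calibration data as well as the run:*

*(a) The real actions are always feasible.*

*(b) The virtual trajectory has exactly the law of $\pi$ in model $q$.*

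*(c) For every arm $i$, the expected fraction of times $t<T$ at which its real and virtual state–action pairs differ is at most*
$$\min\{T,L\}\Big(\delta_i+\tfrac12\sqrt{S/n}\Big).$$

No quantity in Theorem 1 depends on $N$, and $\pi$ need not be continuous, stable or near-optimal.

For longer horizons, Algorithm 2 repeats Algorithm 1 on the same data, with short pauses in between. Algorithm 3 also spends a little budget on steering unmatched arms. Both are specified in Appendix B. Besides copying the memory of $\pi$ at each restart, they use at most two calls to $\pi$ and amortized $O(N(S+K))$ arithmetic operations per step. We write $\widehat\pi$ for the resulting policy on the real system.

**Theorem 2 (Transfer at all horizons).** *Let $q$ be any model, $\pi$ any policy, and $1\le T\le\infty$.*

*(a) If $p$ satisfies Assumption 1, then Algorithm 2, with $\ell=\tau\lceil\log_4(Nn)\rceil$, gives*
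$$\rho_T^\pi(q)-\mathbb E\rho_T^{\widehat\pi}(p)\le L\Big(\delta+\tfrac12\sqrt{S/n}\Big)+\frac{L+\ell+1}{n}.$$

*(b) If $p$ satisfies Assumption 2 and a bound $\bar\delta\ge\delta$ is given, then Algorithm 3 gives*
$$\rho_T^\pi(q)-\mathbb E\rho_T^{\widehat\pi}(p)\le C\Lambda(\bar\delta+\psi),$$
*where $C$ is a universal constant and*
$$\Lambda=\Big(1+\frac{c_{\max}}\alpha\Big)\frac m\theta,\qquad \psi=\sqrt{\frac{S+\log(SAn)}n}+\frac{\log N}n+\frac{\log(2Kn)}N .$$

To learn, we call the planner once, on $q=\widehat p$. Under Assumption 2, we first replace any $\widehat p_i$ that violates that assumption with parameters $(m,\theta/2)$ by the kernel with uniform rows.

**Theorem 3 (Learning reduces to planning).** *Take any planner. Let $\kappa=\sqrt{(S+\log(SA))/n}$ and $\mathrm{Gap}(T)=\mathbb E[\rho_T^\star(p)-\rho_T^{\widehat\pi}(p)]$.*

*(a) For arbitrary arms and $T\le n$, Algorithm 1 gives*
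$$\mathrm{Gap}(T)\le\varepsilon_{\rm plan}(T)+3\min\{T,L\}\,\kappa.$$

*(b) Under Assumption 1, for every $T\le\infty$, Algorithm 2 gives*
$$\mathrm{Gap}(T)\le\varepsilon_{\rm plan}(T)+3L\kappa+\frac{L+\ell+1}n.$$

*(c) Under Assumption 2, for every $T\le\infty$, Algorithm 3 gives $\mathrm{Gap}(T)\le\varepsilon_{\rm plan}(T)+C'\Lambda\psi$, with $C'$ universal.*

*(d) In (b) or (c), suppose $\mathrm{Gap}(\infty)\le\varepsilon$. Rotating among $\lceil3\varepsilon^{-1}\log(1/\eta)\rceil$ independently trained copies gives an average-reward gap of at most $2\varepsilon+2/n$ with probability $1-\eta$.*

**Corollary 1.** *Under Assumption 1, using the ID policy of [3] as the planner gives a polynomial-time learner with*
$$\mathrm{Gap}(\infty)=O\Big(\frac1{\sqrt n}+\frac{\log N}n+\frac1{\sqrt N}\Big),$$
*where the constant does not depend on $N$ or $n$.*

Thus $O(N)$ samples per triple give expected gap $O(1/\sqrt N)$. By (d), $O(N^{3/2}\log(1/\eta))$ samples give this gap with probability $1-\eta$. The bound of [1, 2] requires order $N^3\log(N/\eta)$.

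**Proposition 1 (Limits).**

*(a) There are an instance satisfying both assumptions and a planner with gap at most $N^{-2}$ on every model, such that the uncalibrated plug-in policy has expected average-reward gap at least $1-N^{-1/2}$ whenever $n\le N/(64\log N)$.*

*(b) For every $N$ and $2\le T\le n$, every learner with $n$ samples per triple has $\mathrm{Gap}(T)\ge1/(40\sqrt n)$ on some instance with $S=A=\tau=2$.*

*(c) Under Assumption 2, $\rho_\infty^\star(q)-\rho_\infty^\star(p)$ can be at least $1/N$ with $\delta$ arbitrarily small. Hence a term of order $1/N$ is necessary in Theorem 2(b).*

**Scope.** Our policies use memory, whereas the policy of [1] is stationary. A policy with memory could in principle learn online, so it matters that our bounds hold at every horizon, without burn-in. Algorithms 2 and 3 need to know $\tau$ and $(m,\theta)$, respectively. We do not claim optimal dependence on $S$ or $\tau$, and we do not know whether the $(\log N)/n$ term is necessary.

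## 4 Technical Overview

If $p$ were known, we could convert real transitions into model transitions with $\Gamma_{p_e,q_e}$. Substituting an independent estimate of $p_e$ leaves a small bias in each arm, which a policy can detect by aggregating over arms. The bias therefore has to vanish exactly.

We use two standard facts. If $u$ is the empirical law of at least $n$ independent samples from $P$, then
$$\mathbb E\,\mathrm{TV}(u,P)\le\tfrac12\sqrt{S/n},\qquad \mathbb P\Big(\mathrm{TV}(u,P)>\tfrac12\sqrt{S/n}+z\Big)\le e^{-2nz^2}. \tag{1}$$
The first follows from Cauchy–Schwarz. The second holds because, by bounded differences, the centered distance is sub-Gaussian with variance proxy $1/(4n)$.

**Calibration.** The bias disappears when the new transition is included in the estimate. Given the enlarged pool, the new transition is a uniformly random element of it, so its conditional law is known.

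**Lemma 2.** *Let $x_1,x_2,\dots$ be i.i.d. from $P$, and let $Q$ be any law on $\mathcal S$. Let $u_j$ be the empirical law of $x_1,\dots,x_{n+j}$, and draw $y_j\sim\Gamma_{u_j,Q}(x_{n+j},\cdot)$ with independent coins. Then $y_1,y_2,\dots$ are i.i.d. from $Q$. The event $\{y_j\ne x_{n+j}\}$ is independent of $y_{<j}$ and has probability at most $\mathrm{TV}(P,Q)+\frac12\sqrt{S/n}$.*

*Proof.* We show by induction that $y_{\le j}$ is independent of $u_j$. Suppose $y_{<j}$ is independent of $u_{j-1}$. The sample $x_{n+j}$ is independent of both, and $u_j$ is a function of $(u_{j-1},x_{n+j})$. Hence $(u_j,x_{n+j})$ is independent of $y_{<j}$.

By exchangeability, $x_{n+j}$ has law $u_j$ given $u_j$. Therefore $y_j$ has law $Q$ given $(u_j,y_{<j})$. This completes the induction and shows that the outputs are i.i.d.

The event $\{y_j\neq x_{n+j}\}$ depends only on $(u_j,x_{n+j})$ and the new coins. Its probability is $\mathbb E\,\mathrm{TV}(u_j,Q)$, which is bounded by (1) and the triangle inequality. ∎

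**The reserve.** The times at which an arm is matched depend on its pools. If those times determined which outputs of Lemma 2 the virtual arm reads, information about the pools could leak to $\pi$. The reserve prevents this. Every virtual step consumes one fresh sample from $p_e$, whether or not the real arm supplies it.

**Catching up.** An edit can separate a real arm from its virtual copy. Under Assumption 1, no control can keep an arm away from the states favored by action $0$. An idle real arm therefore meets its copy again at no cost in budget. Under Assumption 2, we idle a small random set of arms and use the freed budget for repairs.

**Restarts.** Reserves last for $n$ steps. To reuse the data, we pause until the real state has nearly forgotten them. We then restart the virtual system from an independent simulation that has been running since time zero. Thus no mixing property of $\pi$ is needed.

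## A Related Work

In planning, the Follow-the-Virtual-Advice policy of [4] simulates virtual arms and lets real arms synchronize with them. We borrow this architecture. In [4] the kernel is known and the virtual arms run a single-armed policy. Here the kernel is unknown, the two systems have different kernels, and the virtual system runs an arbitrary joint policy.

In learning, the closest results are [1, 2]. Regret bounds for restless bandits, such as [16, 17], concern online learning with index policies. Simulation lemmas for factored MDPs [11] and Hellinger bounds for product distributions [12] do apply to arbitrary policies. They compare joint laws, so the sample size per component grows with the number of components.

Lemma 2 adapts Vovk's argument that online conformal $p$-values are independent and uniform [5]. We use a maximal coupling in place of a rank. The idea of modifying an algorithm's input while preserving the distribution it expects appears in black-box reductions for Bayesian mechanism design [13, 14]. To our knowledge, exact simulation of an adaptively controlled model from samples of a different one, and the resulting reduction for WCMDPs, are new.

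## B Algorithms

**Algorithm 2 (Restarts).** In the background, simulate $\pi$ in model $q$ from $\boldsymbol s_0$, one step per real step, with independent randomness. Repeat the following cycle.

1. Restore all pools and reserves to their original contents.
2. Copy the background state, and the memory of $\pi$, into the virtual system.
3. *Block:* run Algorithm 1 for $n$ steps.
4. *Pause:* play $0$ on all arms for $\ell=\tau\lceil\log_4(Nn)\rceil$ steps.

**Algorithm 3 (Restarts with repairs).** Set
$$\xi=\tfrac12\sqrt{\frac Sn}+\sqrt{\frac{\log(SAn^3)}{2n}},\qquad \beta=\bar\delta+2\xi+\frac{S+1}n,$$
$$R=\Big\lceil\frac{20mN\beta+2}\theta+4\log(Kn^2)\Big\rceil,\qquad \gamma=\frac{2c_{\max}R}{\alpha N}.$$
If $\gamma>1$, always play $0$. Otherwise run Algorithm 2 with these changes.

1. At the start of each block, put each arm in a set $B$ independently with probability $\gamma$. Arms in $B$ play $0$ and do not follow.
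2. Split the block into rounds of $m$ steps. At the start of a round, select $R$ unmatched arms outside $B$, or all of them if there are fewer.
3. Selected arms do not follow during that round. They play independent uniform actions at each step where
$$\alpha_kN-\sum_{i\notin B}c_{k,i}(\tilde S_{i,t},\tilde A_{i,t})\ge Rc_{\max}\quad\text{for all }k, \tag{2}$$
and play $0$ at other steps. All remaining arms behave as in Algorithm 1.
4. In the pause, split the arms into as few batches of size at most $\lfloor\alpha N/c_{\max}\rfloor$ as possible. Each batch in turn plays uniform actions for $m\lceil\theta^{-1}\log(Nn)\rceil$ steps while the other arms play $0$.

These actions are feasible by (2) and the batch size. Since $\gamma\le1$ implies $\alpha N/c_{\max}\ge2$, the pause lasts at most $\lceil2c_{\max}/\alpha\rceil\, m\lceil\theta^{-1}\log(Nn)\rceil$ steps.

## C Catching up

### C.1 Proof of Lemma 1

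Fix an arm. By Assumption 1, $\tau$ steps of any stationary policy contract total variation by a factor $1/4$. Let $\mu$ be the stationary law under action $0$, and set
$$\nu=\frac1{8S\tau},\qquad G=\{s:\mu(s)\ge\nu\}.$$

*Every control hits $G$ in expected time at most $2\tau$.* Let $\sigma$ be a deterministic stationary policy. Let $\sigma'$ play $0$ on $G$ and agree with $\sigma$ elsewhere. The action-$0$ chain started from $\mu$ stays in $G$ at times $0,\dots,\tau$ with probability at least $1-(\tau+1)S\nu\ge3/4$. Hence $\sigma'$, started from $\mu$, is in $G$ at time $\tau$ with probability at least $3/4$. By contraction, this probability is at least $1/2$ from every initial state. The policies $\sigma$ and $\sigma'$ agree until $G$ is hit, so the expected hitting time $h_\sigma(s)$ is at most $2\tau$.

Choose $\sigma$ to maximize $\sum_sh_\sigma(s)$. Then
$$h_\sigma(s)\ge1+\sum_{s'}p_i(s'\mid s,a)h_\sigma(s')\qquad\text{for all }s\notin G\text{ and all }a,$$
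since otherwise switching to $a$ at $s$ would increase the sum. Under any control, $h_\sigma(Y_t)+t$ is therefore a supermartingale until $G$ is hit. This proves the claim.

*Meeting.* Let $w=\tau\lceil\log_4(2/\nu)\rceil$. After $w$ or more steps from any state, $Z$ is at each given state of $G$ with probability at least $\nu/2$. Define $\zeta_0=0$ and
$$\zeta_{j+1}=\min\{t\ge\zeta_j+w:Y_t\in G\},$$
so that $\mathbb E(\zeta_{j+1}-\zeta_j)\le w+2\tau$.

Condition on the whole path of $Y$. By independence and the Markov property of $Z$, the chains differ at all of $\zeta_1,\dots,\zeta_j$ with probability at most $(1-\nu/2)^j$. The expected meeting time is thus at most
$$\sum_{j\ge0}(1-\nu/2)^j(w+2\tau)=16S\tau(w+2\tau)\le16S\tau^2(5+\log_4(S\tau)).\qquad∎$$

### C.2 The cost of a break

Fix an arm and drop its index from the random variables. Let $(\mathcal H_t)$ and $(\mathcal W_t)$ be independent filtrations, and suppose that:

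* $(\tilde S_t,\tilde A_t)$ is $\mathcal H_t$-measurable;
* $X_t$ is $\mathcal H_{t+1}$-measurable and has law $p_i(\cdot\mid\tilde S_t,\tilde A_t)$ given $\mathcal H_t$;
* $W_t:\mathcal S\to\mathcal S$ is a $\mathcal W_{t+1}$-measurable random map, independent of $\mathcal W_t$, with $W_t(s)\sim p_i(\cdot\mid s,0)$;
* $S_t$ is measurable for $\mathcal F_t=\mathcal H_t\vee\mathcal W_t$, and $S_0,\tilde S_0$ are deterministic.

The *ideal move* at step $t$ is $X_t$ if $S_t=\tilde S_t$, and $W_t(S_t)$ otherwise. Step $t$ is *clean* if $\tilde S_{t+1}=X_t$ and $S_{t+1}$ equals the ideal move. Otherwise it is a *break*.

**Lemma 3.** *If $M$ is the number of breaks among steps $t<T$, then*
$$\mathbb E\,\#\{t<T:S_t\ne\tilde S_t\}\le\min\{T,L\}\big(\mathbf 1\{S_0\ne\tilde S_0\}+\mathbb EM\big).$$

*Proof.* For $b<T$, let $D_b$ count the times $t\in[b,T)$ such that steps $b,\dots,t-1$ are clean and $S_t\ne\tilde S_t$. We claim that $\mathbb E[D_b\mid\mathcal F_b]\le\min\{T,L\}$. The bound $T$ is immediate.

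Set $Z_b=S_b$ and $Z_{t+1}=W_t(Z_t)$. Set $Y_b=\tilde S_b$. While $Y_t=\tilde S_t$ and $t<T$, let $Y$ play $\tilde A_t$ and move to $X_t$. From the first time this condition fails, let it play $0$ with new independent randomness. Given $\mathcal F_b$, the pair $(Y,Z)$ is of the kind that defines $L$.

A clean step keeps a matched arm matched. So if $t$ is counted by $D_b$, the arm is unmatched throughout $[b,t]$, and $(\tilde S,S)=(Y,Z)$ on that interval. Hence $D_b$ is at most the time that $Y$ and $Z$ need to meet, which proves the claim.

Every unmatched time is counted by $D_b$ for some $b$ such that either step $b-1$ is a break, or $b=0$ and $S_0\ne\tilde S_0$. These events belong to $\mathcal F_b$. Summing over $b$ proves the lemma. ∎

## D Proof of Theorem 1

A following arm incurs exactly its virtual cost, and every other arm incurs none. This proves (a).

For the rest, we allow arbitrary deterministic real and virtual initial states. We construct the process in an equivalent way. For each triple $e$, take an independent i.i.d. sequence $x^e_1,x^e_2,\dots$ from $p_e$, whose first $n$ terms form the pool. At the $j$th virtual visit to $e$, set $X_{i,t}=x^e_{n+j}$. A following arm moves to $X_{i,t}$. Every other arm moves using private independent noise.

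This construction has the same law as the algorithm. In both, given everything revealed so far, the $X_{i,t}$ are independent draws from the relevant $p_e$, and they are independent of the moves of non-following arms. In the algorithm this holds because a real transition and an unread reserve sample are both fresh draws. No reserve is exhausted within $n$ steps.

Let $y^e_1,y^e_2,\dots$ be the outputs of Lemma 2 for the sequence $x^e$, with $Q=q_e$. These sequences are independent across $e$, and each is i.i.d. from $q_e$. The virtual system moves to $y_j^e$ on its $j$th visit to $e$. It is therefore a run of $\pi$ in model $q$, proving (b).

The argument so far applies to any non-anticipating rule for deciding which matched arms follow, including that of Algorithm 3. It also shows:

> **(I)** The virtual trajectory, the pools and the variables $X_{i,t}$ are jointly independent of the private noise and of the set $B$.

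Let $V_e$ be the number of virtual visits to $e$ before time $T$. The event $\{V_e\ge j\}$ is determined by $y^e_{<j}$, the outputs for other triples, and the randomness of $\pi$. By Lemma 2, it is independent of $\{y_j^e\ne x^e_{n+j}\}$. The number $M_i$ of steps $t<T$ with $\tilde S_{i,t+1}\ne X_{i,t}$ thus satisfies
$$\mathbb EM_i=\sum_{e=(i,s,a)}\sum_{j\ge1}\mathbb P(V_e\ge j)\,\mathbb P(y_j^e\ne x_{n+j}^e)\le T\Big(\delta_i+\tfrac12\sqrt{S/n}\Big).$$

Apply Lemma 3, with $\mathcal H_t$ generated by the virtual history and all samples and coins it has read, and $\mathcal W_t$ by the private noise. The breaks are exactly the steps counted by $M_i$. Therefore
$$\mathbb E\,\#\{t<T:S_{i,t}\ne\tilde S_{i,t}\}\le\min\{T,L\}\Big(\mathbf 1\{S_{i,0}\ne\tilde S_{i,0}\}+T\big(\delta_i+\tfrac12\sqrt{S/n}\big)\Big). \tag{3}$$
Matched arms also agree in their actions, so (c) follows. ∎

## E Proof of Theorem 2

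### E.1 Restarts

**Lemma 4.** *Suppose a pause has length $\ell$ and the following hold.*

*(i) From every joint state, the real state after a pause has law within total variation $1/n$ of one fixed law $\lambda$.*

*(ii) For every policy, all deterministic initial states and all $h\le n$, the expected number of non-following arm-steps in the first $h$ steps of a block is at most $N(hg+g_0)$. The term $g_0$ can be omitted if the real and virtual initial states agree.*

*Then $\rho_T^\pi(q)-\mathbb E\rho_T^{\widehat\pi}(p)\le g+(g_0+\ell+1)/n$ for all $T\le\infty$.*

*Proof.* The law of a block is determined by its real initial state, the copied background, and the calibration data. The background and the data are independent, and the noise in a pause is independent of both. By (i), for each block after the first, the joint law of these three inputs is within $1/n$ of the law under which they are independent and the real state has law $\lambda$.

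Under that product law, Appendix D shows that the virtual system has the law of $\pi$ in $q$ over the same time interval. A following arm earns its virtual reward. By (ii), the expected loss in the first $h$ steps is at most $N(hg+g_0)$. Returning to the actual law costs at most $Nh/n$. The first block loses at most $Nhg$, and each pause loses at most $N\ell$.

At most $T/n$ pauses, and at most $T/n$ blocks after the first, begin before time $T$. Summing proves the claim for finite $T$. If $\pi$ has finite memory, so does $\widehat\pi$, and bounded convergence gives $T=\infty$. ∎

For Theorem 2(a), let $\lambda$ be the product of the stationary laws under action $0$. Condition (i) holds because $N4^{-\ell/\tau}\le1/n$. Condition (ii) follows from (3), with $g=L(\delta+\frac12\sqrt{S/n})$ and $g_0=L$. ∎

### E.2 Communicating arms

For a large enough $C$, Theorem 2(b) is trivial if $\gamma>1$ or $S>n$, so assume neither. By Assumption 2, $m$ uniform steps contract total variation by a factor $1-\theta$, and steps with action $0$ do not increase it. Hence condition (i) holds, with $\lambda$ the law after a pause from any fixed state. We verify (ii) in the construction of Appendix D. Here a break of arm $i$ means $\tilde S_{i,t+1}\ne X_{i,t}$.

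*Step 1: spare budget.* Fix $t$ and $k$, and condition on the virtual trajectory, which is independent of $B$ by (I). Let $w_i$ be the virtual type-$k$ costs and $U=\sum_iw_i\le\alpha_kN$. The left side of (2) is $\Sigma=\alpha_kN-U+\sum_{i\in B}w_i$. Using $e^{-x}\le1-(1-e^{-1})x$ on $[0,1]$, we get
$$\mathbb Ee^{-\Sigma/c_{\max}}\le\exp\big(-(1-e^{-1})\gamma\alpha_kN/c_{\max}\big)\le e^{-5R/4}.$$
So $\mathbb P(\Sigma<Rc_{\max})\le e^{-R/4}\le1/(Kn^2)$. Thus (2) holds throughout the block with probability at least $1-1/n$.

*Step 2: the break rate.* Let $b_{i,t}$ be the probability that arm $i$ breaks at step $t$, given the past and the virtual action. Let $e$ be its virtual triple and $v$ the empirical law of the current pool of $e$. If $x$ is added to the pool, its new frequency $u^x$ lies in $[v(x),v(x)+1/n]$. Hence
$$b_{i,t}=\sum_xp_e(x)\Big(1-\frac{q_e(x)}{u^x}\Big)_+\le\sum_x\big[(p_e(x)-v(x))_++(u^x-q_e(x))_+\big]\le\delta_i+2\,\mathrm{TV}(p_e,v)+\frac Sn .$$

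Call an arm *atypical* if, for one of its triples and some $n'\in[n,2n)$, the empirical law of $x^e_1,\dots,x^e_{n'}$ is farther than $\xi$ from $p_e$. By (1), this has probability at most $1/n^2$. By Markov's inequality, at most $N/n$ arms are atypical with probability at least $1-1/n$. In that case $\sum_ib_{i,t}\le N\beta$ at every step.

Call step $t$ *good* if (2) holds and $\sum_ib_{i,t}\le N\beta$. This is determined before the transitions of that step, and does not depend on the private noise. All steps of the block are good with probability at least $1-2/n$.

*Step 3: the repair queue.* For round $j$, define:

* $Q_j$, the number of unmatched arms outside $B$ at its start;
* $F_j$, the number of selected arms that are matched at its end;
* $M^{(j)}$, the number of breaks during it.

Then $Q_{j+1}\le Q_j-F_j+M^{(j)}$. Let $\mathcal E_j$ be the event that all steps before round $j$ are good, and put $\Phi_j=e^{Q_j}\mathbf 1_{\mathcal E_j}$.

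Condition on the past and on all virtual-side randomness. By (I), in a round whose steps are good, the selected arms perform independent uniform walks. Each ends at its virtual state with probability at least $\theta$. The conditional mean of $e^{-F_j}$ is then at most $\exp(-0.6\,\theta\min\{Q_j,R\})$.

Next, breaks within a step are conditionally independent across arms. Conditioning one step at a time gives
$$\mathbb E\big[e^{M^{(j)}}\mathbf 1\{\text{all steps of round }j\text{ are good}\}\mid\text{past}\big]\le e^{(e-1)mN\beta}\le e^{0.1\theta R}.$$
Separating the cases $Q_j\ge R$ and $Q_j<R$, we obtain
$$\mathbb E\Phi_{j+1}\le e^{-\theta R/2}\,\mathbb E\Phi_j+e^{1.1R}.$$
Since $\theta R\ge2$, it follows that $\mathbb E\Phi_j\le1+2e^{1.1R}$ for $j\ge j_0=\lceil2N/(\theta R)\rceil$. If the initial states agree, this holds for all $j$. For such $j$, Jensen's inequality gives
$$\mathbb E[Q_j\mathbf 1_{\mathcal E_j}]\le\log(1+\mathbb E\Phi_j)\le2R.$$

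*Step 4: conclusion.* At any step of round $j$, at most $|B|+Q_j+M^{(j)}$ arms do not follow. The expected number of breaks at good steps of a round is at most $mN\beta\le R$. The event that some step is not good contributes at most $2N/n$. For the rounds covered by Step 3, the expected number of non-following arms is therefore at most $\gamma N+3R+2N/n$.

Because $\beta\ge1/\sqrt n$, the first $j_0$ rounds last at most $m+1/(10\beta)\le m+\sqrt n$ steps. So (ii) holds with
$$g=\gamma+3R/N+2/n,\qquad g_0=m+\sqrt n.$$
Substituting the parameters of Algorithm 3 into Lemma 4 proves Theorem 2(b). ∎

## F Proofs of Theorem 3 and Corollary 1

**Lemma 5.** *For any model $q$ and any $T<\infty$, $\rho_T^\star(q)\ge\rho_T^\star(p)-\min\{T,L\}\,\delta$, where $L$ is the catch-up time of $p$.*

*Proof.* Let the tilde system run an optimal policy in $p$, with $\tilde S_{i,t+1}=X_{i,t}$. Let a second system start from the same state and choose actions as in step 2 of Algorithm 1. Given the past, its ideal moves from Section C.2 are independent and have laws $p_e$, where $e=(i,S_{i,t},A_{i,t})$.

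Obtain $S_{i,t+1}$ by applying $\Gamma_{p_e,q_e}$ to the ideal move, with coins included in $\mathcal W_{t+1}$. The second system is then a feasible control of model $q$, so its expected reward is at most $\rho_T^\star(q)$. Each step of arm $i$ is a break with probability at most $\delta_i$. Apply Lemma 3 and average over arms. ∎

**Parts (a) and (b).** Decompose the gap as
$$\rho_T^\star(p)-\rho_T^{\widehat\pi}(p)=\big[\rho_T^\star(p)-\rho_T^\star(q)\big]+\big[\rho_T^\star(q)-\rho_T^\pi(q)\big]+\big[\rho_T^\pi(q)-\rho_T^{\widehat\pi}(p)\big]. \tag{4}$$
Lemma 5 bounds the first term, also in the limit $T\to\infty$. The second has mean $\varepsilon_{\rm plan}(T)$. Conditionally on $(q,\pi)$, Theorem 1 or Theorem 2(a) bounds the mean of the third.

For $q=\widehat p$, the sub-Gaussian maximal inequality gives $\mathbb E\delta_i\le\frac12\sqrt{S/n}+\sqrt{\log(SA)/(2n)}$. Hence $2\,\mathbb E\delta+\frac12\sqrt{S/n}\le3\kappa$, which proves both parts.

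**Part (c).** Use $\bar\delta=\xi+1/n$, which is $O(\psi)$. We may assume $m\xi\le\theta/2$, since otherwise the bound is trivial.

By (1), with probability at least $1-1/n^2$, all rows of a given $\widehat p_i$ are within $\xi$ of the truth. Its $m$-step transition probabilities are then within $m\xi$ of the true ones, so it is not replaced. Markov's inequality gives $\delta\le\bar\delta$ with probability at least $1-1/n$.

On this event, Theorem 2(b) bounds the third term of (4). The model $q$ satisfies Assumption 2 with $(m,\theta/2)$, including the replaced arms, because $\theta\le1/S$. Apply Theorem 2(b) again, with $p$ and $q$ exchanged, to an optimal policy for $p$. This bounds the first term. The complementary event contributes at most $1/n$.

**Part (d).** Let the $J$ copies take turns, one cycle each. Advance each copy's background only during its own cycles. Condition on all training data and planner outputs.

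By condition (i) of Lemma 4, the expected reward per arm and step in any non-initial cycle of a copy is within $2/n$ of its value when that copy runs alone. The gap of the rotation is therefore at most $2/n$ plus the average of the copies' gaps. These gaps are i.i.d., lie in $[0,1]$, and have mean at most $\varepsilon$. By Chernoff's bound, their average exceeds $2\varepsilon$ with probability at most $e^{-J\varepsilon/3}\le\eta$. ∎

**Corollary 1.** We use the main theorem of [3]. If a model's optimal single-armed policies induce aperiodic unichains with uniformly bounded mixing times, then the ID policy has gap $O(1/\sqrt N)$ in that model. The constant depends on the mixing bound and the fixed problem parameters, but not on $N$.

Suppose $\max_i\delta_i\le1/(64\tau)$. For any stationary policy on $\widehat p_i$, any two rows of the $2\tau$-step kernel are within total variation $1/16+4\tau\delta_i\le1/8$. So $\widehat p$ satisfies Assumption 1 with $2\tau$, and [3] applies.

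Integrating the tail in (1) with a union bound gives $\mathbb E\max_i\delta_i^2=O((S+\log(NSA))/n)$. By Markov's inequality, the supposition fails with probability $O(\tau^2(S+\log(NSA))/n)$. Thus $\varepsilon_{\rm plan}(\infty)=O(1/\sqrt N+(1+\log N)/n)$, and Theorem 3(b) finishes the proof. ∎

## G Proof of Proposition 1

**(a)** Let $\mathcal S=\mathcal A=\{0,1\}$, with zero costs and $r_i(s,a)=a$. Every $p_e$ is a fair coin, and all arms start in state $0$. Given $q$, put $z_i=q_i(1\mid0,1)$. The planner's policy plays $1$ on all arms at time $0$ and computes
$$D=\sum_i\operatorname{sign}(z_i-\tfrac12)\,(z_i-S_{i,1}).$$
It plays $1$ forever if $D\le\sqrt{N\log N}$, and $0$ forever otherwise. In model $q$, Hoeffding's inequality bounds the probability of the second case by $N^{-2}$.

Now take $q=\widehat p$ and run the policy in $p$. The summands of $D$ are independent, lie in $[-1,1]$, and have mean $\mathbb E|z_i-\frac12|$. Hölder's inequality, applied to the second and fourth moments, shows that this mean is at least $1/\sqrt{12n}\ge1/(4\sqrt n)$. If $n\le N/(64\log N)$, then $\mathbb ED\ge2\sqrt{N\log N}$. By Hoeffding's inequality, the policy keeps playing $1$ with probability at most $N^{-1/2}$.

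**(b)** This is the standard two-point argument. Use the same spaces, zero costs, and $r_i(s,a)=s$. Draw independent fair bits $\omega_i$ and let $\Delta=1/(10\sqrt n)$. Set $p_i(1\mid s,a)=\frac12+\Delta$ if $a=\omega_i$, and $\frac12-\Delta$ otherwise. Assumption 1 holds with $\tau=2$.

The learner sees at most $4n+T\le5n$ transitions of arm $i$. Each contributes at most $10\Delta^2$ to the KL divergence between the two values of $\omega_i$, for a total of at most $1/2$. By Pinsker's inequality, each action differs from $\omega_i$ with probability at least $1/4$. Such an error costs $2\Delta$ at the next step. The gap, averaged over $\omega$, is at least $\frac{T-1}T\cdot\frac\Delta2\ge1/(40\sqrt n)$.

**(c)** Let $\mathcal S=\{0,1\}$, $\mathcal A=\{0,1,2\}$ and $r_i(s,a)=s$. Action $a$ costs $a$, and the budget is $N$. Action $0$ leads to state $0$, and action $2$ leads to state $1$. In $q$, action $1$ preserves the state. In $p$ it does the same, except that it sends state $1$ to state $0$ with probability $\delta>0$. Both models satisfy Assumption 2 with $m=1$ and $\theta=1/3$.

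Start with all arms in state $1$. Then $\rho_\infty^\star(q)=1$. In $p$, every policy eventually leaves the all-ones state. Returning to it would cost at least $N+1$ in a single step, so $\rho_\infty^\star(p)\le1-1/N$. ∎
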